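# Cycle Counts and the Excitation Needed for Gray-Box Stabilization of Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gray-box synthesis guarantees stability when the uncertainty set of every agent contains its true dynamics. We determine how much data this requirement wastes under independent Gaussian disturbances of variance $\sigma^2$. Let $c_m$ count the directed cycles of length $m$ in a bounded-degree coupling graph, where an unknown local model counts as a loop. Consider scalar, fully actuated agents whose unknown coefficients obey a fixed prior norm bound greater than 4. On every such graph with a cycle, the per-agent excitation energy needed to learn a stabilizing linear controller with small failure probability $\beta$ is $\Theta(\sigma^2(1+\max_m m^{-1}\log(c_m/\beta)))$. The lower bound allows adaptive experiments and centralized time-varying controllers. The upper bound uses a distributed LMI. It extends, with an $\mathcal H_2$ guarantee, to multivariable agents under uniform margin and excitation assumptions. On directed rings and tori of $M$ scalar agents, constant energy suffices, whereas any guarantee that needs all local sets to be valid requires energy of order $\log M$.

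**Keywords:** Data-driven robust control, distributed controller synthesis, interconnected systems, sample complexity, fundamental limits

## 1. Introduction

A synthesis method for a large network should scale in its demand for data as well as in its computations. Nestor and Teng (2026) address the computations. Each agent combines partial model knowledge with neighborhood data to form an uncertainty set, and the agents solve coupled linear matrix inequalities (LMIs) to obtain an $\mathcal H_2$ controller. The guarantee applies when every agent's noise bound holds. Under Gaussian noise, the largest of $M$ local noise energies grows like $\log M$, so the noise bounds must grow with the network.

This paper asks whether the data must grow too, and how much is saved by knowing the local models. An agent that knows its own dynamics can only misjudge its couplings, and such errors cause instability only when they accumulate around a directed cycle. We turn this observation into matching upper and lower bounds.

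### 1.1 Related Work

The LMIs of Nestor and Teng (2026) join the multipliers of Berberich et al. (2023) to the separable certificates of Jokić and Lazar (2009) and Conte et al. (2016). Their simulations favor gray-box over black-box design, but no data requirement for feasibility is derived. Zaker et al. (2026) compose data-driven certificates over infinite networks, again with a valid certificate for each subsystem.

The closest statistical result is that of Fattahi et al. (2019). They learn distributed controllers for sparse systems, even with unknown topology, from identification bounds that are logarithmic in the dimension. Their design needs a uniformly small model error. Tsiamis et al. (2022) and Zeng et al. (2023) prove lower bounds for learning to stabilize from pairs of poorly controllable plants. The plants in our lower bounds are fully actuated, and the difficulty comes from the graph.

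We borrow several tools: self-normalized martingales (Abbasi-Yadkori et al., 2011), LMI design over confidence ellipsoids (Umenberger et al., 2019), and the rescaling of Lyapunov functions under a cycle condition (Dashkovskiy et al., 2010). Lemma 2 is a Peierls-type counting argument. Lemma 3 adapts Pólya's principle that a monic polynomial is small only on a small set.

### 1.2 Main Contributions

All results assume bounded degree and independent Gaussian disturbances.

1. With a decay margin added, the distributed LMIs remain sound when some local uncertainty sets miss the true dynamics. The required confidence parameter depends on $M$ only through cycle counts (Theorem 1).
2. Under uniform margin and excitation assumptions, the same cycle counts bound the energy needed for feasibility and $\mathcal H_2$ performance (Theorem 2).
3. For scalar, fully actuated agents with prior bound greater than 4, no method returning a linear controller improves on this energy by more than a constant factor. This holds on each graph with a cycle, for small failure probabilities (Theorem 3).
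4. For the same agents, methods that need every local set to be valid lose a factor of order $\log M$ on directed rings and tori (Theorem 4).

We know of no earlier graph-by-graph characterization of this data requirement.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|x|_P^2=x^\top Px$. Cycles and paths are directed and have distinct vertices. A loop is a cycle of length one. All methods and sets are assumed measurable.

## 2. Problem Formulation

Agent $i\in\mathcal V=\{1,\dots,M\}$ has a neighborhood $\mathcal N_i\ni i$ and obeys

$$
\begin{aligned}
x_i^{+}&=A_i'x_{\mathcal N_i}+B_i'u_i+\Delta_i^{\rm tr}z_i+B_{d,i}d_i,\\
y_i&=C_{y,i}x_{\mathcal N_i}+D_{y,i}u_i .
\end{aligned}\tag{1}
$$

Here $z_i=C_{z,i}x_{\mathcal N_i}+D_{z,i}u_i$ is a possibly empty subvector of $(x_{\mathcal N_i},u_i)$. Only the matrices $\Delta_i^{\rm tr}$ are unknown. The vectors $d$ and $y$ stack the local signals.

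**Assumption 1.** Each neighborhood has at most $q$ members, and each agent lies in at most $q$ neighborhoods. Moreover, $\|\Delta_i^{\rm tr}\|\le a$ and $\|B_{d,i}\|\le1$. During data collection, the disturbances are independent across agents and time, with law $N(0,\sigma^2I)$. The numbers $a,\sigma>0$ are known.

The graph $\mathcal G$ has an edge $j\to i$ for each $j\in\mathcal N_i\setminus\{i\}$. It has a loop at $i$ if $z_i$ contains an entry of $x_i$ or $u_i$. Thus the gray-box case in the simulations of Nestor and Teng (2026) has no loops, and their black-box case has $M$ loops.

Let $c_m$ be the number of cycles of length $m$. For a failure probability $\beta\in(0,1)$, define

$$
\chi:=\max_{m:\,c_m>0}\frac1m\log\frac{c_m}{\beta},\tag{2}
$$

with $\chi=0$ if $\mathcal G$ is acyclic.

An *experiment* observes $N$ transitions $(x^k,u^k)\mapsto x^{k,+}$ of (1), for $k=0,\dots,N-1$. Each pair $(x^k,u^k)$ may be chosen, possibly at random, from earlier observations. A single trajectory is the case $x^{k+1}=x^{k,+}$. The *energy* of the experiment is

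$$
\max_i\ \mathbb E\sum_{k<N}\big(|x_i^k|^2+|u_i^k|^2\big).
$$

A *method* runs an experiment and returns a linear controller $u^k=\sum_{l\le k}K_{k,l}x^l$, which need not be structured or time-invariant. The controller *stabilizes* the plant if $x^k\to0$ from every initial state when $d=0$.

Our lower bounds concern the class $\mathcal P(\mathcal G,a)$ of scalar networks

$$
x_i^+=\sum_{j:\,j\to i}A_{ij}x_j+u_i+d_i,\qquad y_i=(x_i,u_i),\qquad \sum_jA_{ij}^2\le a^2,\tag{3}
$$

with unknown $A_{ij}$. Let $\mathcal E^*$ be the infimum of all $\mathcal E$ for which some method, on every plant in this class, uses energy at most $\mathcal E$ and stabilizes with probability at least $1-\beta$.

**Remark 1.** The lower bounds rely on Gaussian noise. They make no claim about the bounded noise simulated by Nestor and Teng (2026), or about nonlinear controllers that keep learning during operation.

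## 3. Main Results

### 3.1 Certificates That Tolerate Local Errors

For a gain $K_i$, set $u_i=K_ix_{\mathcal N_i}$ and $x_i^+(\Delta)=A_i'x_{\mathcal N_i}+B_i'u_i+\Delta z_i$. A *$\mu$-certificate* for sets $\mathbf\Delta_i$ consists of gains $K_i$ and matrices $P_i,S_{ij}\succ0$ such that

$$
|x_i^+(\Delta)|_{P_i}^2+|y_i|^2<\sum_{j\in\mathcal N_i}|x_j|_{S_{ij}}^2\quad\text{for all }i,\ x_{\mathcal N_i}\ne0,\ \Delta\in\mathbf\Delta_i,\tag{4a}
$$

$$
\sum_{i:\,j\in\mathcal N_i}S_{ij}\preceq\mu P_j\quad\text{for all }j.\tag{4b}
$$

Its *levels* are $\gamma_i^2=\operatorname{trace}(B_{d,i}^\top P_iB_{d,i})$.

For $\mu=1$ this is the block-diagonal decomposition used by Nestor and Teng (2026). On a directed graph, the sum in (4b) must run over the agents that $j$ influences. If $\Delta_i^{\rm tr}\in\mathbf\Delta_i$ for all $i$, summing (4a) gives the strict Lyapunov inequality for $\operatorname{diag}(P_i)$. A 1-certificate then proves stability and $\|d\mapsto y\|_{\mathcal H_2}^2\le\sum_i\gamma_i^2$.

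We first show that a margin in (4b) pays for arbitrarily large local errors, provided they are rare on every cycle. Fix $\lambda\in(0,1)$. Given inflation factors $t_i\ge1$, define

$$
\ell_i=\begin{cases}\lambda,&t_i=1,\\ t_i^2/(1-\lambda),&t_i>1.\end{cases}
$$

The *gain* of a path $i_0\to\dots\to i_m$ is $\ell_{i_1}\cdots\ell_{i_m}$, which is 1 when $m=0$. Let $w_j\ge1$ be the largest gain of a path starting at $j$. The factors are *admissible* if $\prod_{i\in\mathcal C}\ell_i\le1$ for every cycle $\mathcal C$.

**Lemma 1.** *Suppose a $\mu$-certificate exists for sets $\Delta_i^0+\mathcal U_i$, where $0\in\mathcal U_i=-\mathcal U_i$. If the $t_i$ are admissible, then $(K_i,\ w_iP_i,\ w_jS_{ij}/\lambda)$ is a $(\mu/\lambda)$-certificate for the sets $\Delta_i^0+t_i\mathcal U_i$.*

**Proof.** Condition (4b) is immediate. For (4a), we first note that

$$
w_i\ell_i\le w_j\quad\text{for }j\in\mathcal N_i\setminus\{i\}.\tag{5}
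$$

To see this, prepend $j\to i$ to a best path from $i$. If the resulting walk revisits $j$, delete its initial cycle. By admissibility, the deletion does not reduce the gain.

Put $\alpha_0=|x_i|^2_{S_{ii}}$ and $\alpha_1=\sum_{j\in\mathcal N_i\setminus\{i\}}|x_j|^2_{S_{ij}}$. We claim that, for $U\in\mathcal U_i$ and $x_{\mathcal N_i}\neq0$,

$$
|x_i^+(\Delta_i^0+t_iU)|^2_{P_i}+|y_i|^2<(\alpha_0+\ell_i\alpha_1)/\lambda.\tag{6}
$$

For $t_i=1$ this follows from (4a). If $t_i>1$, then $\ell_i>1$, so $i$ has no loop and $z_i$ depends only on other agents' states. Apply (4a) at $\Delta_i^0\pm U$ with $x_i$ replaced by zero. The parallelogram law gives $|Uz_i|_{P_i}^2\le\alpha_1$.

Now use $|f+g|^2\le|f|^2/\lambda+|g|^2/(1-\lambda)$ and (4a) at $\Delta_i^0$. The left side of (6) is less than

$$
\frac{\alpha_0+\alpha_1}{\lambda}+\frac{t_i^2\alpha_1}{1-\lambda}\le\frac{\alpha_0+\ell_i\alpha_1}{\lambda}.
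$$

This proves (6). Multiplying (6) by $w_i\ge1$ and applying (5) gives the new (4a). ∎

For $\epsilon\in(0,1]$, set

$$
p:=2+\frac{\chi+\log(6q/\epsilon^2)}{\log(1/\lambda)}.
$$

**Lemma 2.** *Suppose the $t_i$ are random and*

$$
\mathbb E\prod_{i\in I}\ell_i^p\le(2\lambda^p)^{|I|}\quad\text{for every }I\subseteq\mathcal V.\tag{7}
$$

*Then they are admissible with probability at least $1-\beta/2$, and $\mathbb Ew_j^2\le1+\epsilon^2$ for all $j$.*

**Proof.** We have $\zeta:=2\lambda^p\le\epsilon^2e^{-\chi}/(3q)$ and $c_m\le\beta e^{m\chi}$. By Markov's inequality, admissibility fails with probability at most

$$
\sum_{m\ge1}c_m\zeta^m\le\beta\sum_{m\ge1}3^{-m}=\beta/2.
$$

Since $p\ge2$, the quantity $w_j^2-1$ is at most the sum of the $p$-th powers of the gains of all paths of positive length from $j$. At most $q^m$ of these have length $m$. Hence $\mathbb Ew_j^2-1\le\sum_{m\ge1}(q\zeta)^m\le\epsilon^2$. ∎

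### 3.2 Distributed Synthesis from Data

Let $Z_i$ and $W_i$ have columns $z_i^k$ and $B_{d,i}d_i^k$. By subtracting the known dynamics from its data, agent $i$ obtains $Y_i=\Delta_i^{\rm tr}Z_i+W_i$. For a confidence parameter $b$, put $\eta=\sigma\sqrt b$ and

$$
\begin{aligned}
V_i&=(\eta/a)^2I+Z_iZ_i^\top,&\hat\Delta_i&=Y_iZ_i^\top V_i^{-1},\\
\Lambda_i&=\dim(x_i)\log\det(a^2V_i/\eta^2),&r_i&=\eta+\sqrt{2\eta^2+\sigma^2\Lambda_i}.
\end{aligned}
$$

Let $\mathcal U_i=\{U:\|UV_i^{1/2}\|\le r_i\}$. The agents solve

$$
\text{minimize }\sum_i(\gamma_i^2+\epsilon\gamma_i^4)\ \text{ over }\lambda\text{-certificates for the sets }\hat\Delta_i+\mathcal U_i.\tag{8}
$$

This problem is convex after a change of variables. Set $E_i=P_i^{-1}$, $E_{\mathcal N_i}=\operatorname{diag}(E_j)_{j\in\mathcal N_i}$, $\tilde K_i=K_iE_{\mathcal N_i}$, $\tilde S_{ij}=E_jS_{ij}E_j$ and $G_i=C_{z,i}E_{\mathcal N_i}+D_{z,i}\tilde K_i$.

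Petersen's lemma (1987) states that $Q+X\Upsilon Y+(X\Upsilon Y)^\top\succ0$ for all $\|\Upsilon\|\le1$ if and only if $Q-\tau XX^\top-\tau^{-1}Y^\top Y\succ0$ for some $\tau>0$. With Schur complements, it turns (4) into

$$
\begin{bmatrix}
\operatorname{diag}(\tilde S_{ij})_{j\in\mathcal N_i}&*&*&*\\
A_i'E_{\mathcal N_i}+B_i'\tilde K_i+\hat\Delta_iG_i&E_i-\tau_ir_i^2I&*&*\\
G_i&0&\tau_iV_i&*\\
C_{y,i}E_{\mathcal N_i}+D_{y,i}\tilde K_i&0&0&I
\end{bmatrix}\succ0,\qquad
\sum_{i:\,j\in\mathcal N_i}\tilde S_{ij}\preceq\lambda E_j,
$$

with $\tau_i>0$. The objective is separable and only neighbors share variables, as in the formulation that Nestor and Teng (2026) solve by ADMM.

**Theorem 1.** *Let Assumption 1 hold and let $b\ge p\log\frac1{\lambda(1-\lambda)}$. For any experiment, there are random $w_i\ge1$ with $\mathbb Ew_i^2\le1+\epsilon^2$ such that the following holds with probability at least $1-\beta/2$. Every feasible point of (8) stabilizes the true plant, and*

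$$
\|d\mapsto y\|_{\mathcal H_2}^2\le\sum_iw_i\gamma_i^2.
$$

**Proof.** Fix $I\subseteq\mathcal V$ and matrices $\Theta_i$. Conditioning successively on the past and using independence across agents gives

$$
\mathbb E\prod_{i\in I}\exp\Big(\frac{\operatorname{trace}(W_i^\top\Theta_iZ_i)}{\sigma^2}-\frac{\|\Theta_iZ_i\|_F^2}{2\sigma^2}\Big)\le1.
$$

Integrate over $\Theta_i$ with independent $N(0,a^2/b)$ entries. Completing the square yields

$$
\mathbb E\prod_{i\in I}\xi_i\le1,\qquad \xi_i:=\exp\Big(\frac{\|W_iZ_i^\top V_i^{-1/2}\|_F^2}{2\sigma^2}-\frac{\Lambda_i}2\Big).\tag{9}
$$

Set $t_i^2=\max\{1,b^{-1}\log\xi_i\}$. The estimation error satisfies

$$
(\hat\Delta_i-\Delta_i^{\rm tr})V_i^{1/2}=W_iZ_i^\top V_i^{-1/2}-(\eta/a)^2\Delta_i^{\rm tr}V_i^{-1/2}.\tag{10}
$$

The norm of the right side is at most $\sqrt{\sigma^2\Lambda_i+2t_i^2\eta^2}+\eta\le t_ir_i$. Thus $\Delta_i^{\rm tr}\in\hat\Delta_i+t_i\mathcal U_i$.

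The choice of $b$ implies $b\ge p$. If $t_i>1$, then

$$
(\ell_i/\lambda)^p\le e^{b+p\log t_i^2}\le e^{bt_i^2}=\xi_i.
$$

Hence $\ell_i^p\le\lambda^p(1+\xi_i)$ in all cases. Expanding the product over $I$ and using (9) proves (7).

By Lemma 2, the $t_i$ are admissible with probability at least $1-\beta/2$. On that event, Lemma 1 converts each feasible point into a 1-certificate for the true plant, with the same gains and with levels $w_i\gamma_i^2$. ∎

Feasibility needs two further assumptions. The first asks that the white-box design conditions hold with a margin. The second is a local form of persistency of excitation.

**Assumption 2.** A $\lambda^2$-certificate exists for the balls $\{\Delta:\|\Delta-\Delta_i^{\rm tr}\|\le\delta\}$, where $\delta>0$, with levels $\bar\gamma_i^2\le\Gamma$.

**Assumption 3.** An initial state and an input sequence of length $N$ are available whose noise-free trajectory $(\bar x,\bar u)$ satisfies $\bar Z_i\bar Z_i^\top\succeq I$ and $\sum_{k<N}(|\bar x_i^k|^2+|\bar u_i^k|^2)\le\kappa$ for all $i$.

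A *local constant* is one that depends only on $q,a,\lambda,\delta,N,\kappa$ and a common bound on the agents' dimensions and on $\|A_i'\|,\|B_i'\|$.

**Theorem 2.** *Under Assumptions 1–3, there are local constants $C_0,s,C$ with the following property. Take $b=C_0p$ and run one trajectory, with the initial state and input of Assumption 3 multiplied by $s\eta$. Its energy is at most*

$$
C\sigma^2\big(1+\chi+\log(1/\epsilon)\big).
$$

*With probability at least $1-\beta$, problem (8) is feasible and all its feasible points stabilize the plant. On the same event, every feasible point within $\epsilon M$ of the infimum satisfies*

$$
\|d\mapsto y\|_{\mathcal H_2}^2\le\sum_i\bar\gamma_i^2+R,
$$

*where $R\ge0$ is a random variable with $\mathbb ER\le2\epsilon(1+\Gamma)^2M$.*

**Proof.** Take $s\ge2$ and $C_0\ge\log\frac1{\lambda(1-\lambda)}$, so that Theorem 1 applies and $\sigma\le\eta$. We use Lemma 1 in the opposite direction, from the true plant to the estimates. Define

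$$
t_i'=\max\Big\{1,\ \delta^{-1}\max_{\Delta\in\hat\Delta_i+\mathcal U_i}\|\Delta-\Delta_i^{\rm tr}\|\Big\},
$$

and let $\ell_i',w_i'$ be the associated quantities. Below, $C_1,\dots,C_4,D,H$ are local constants.

*Step 1: bounding $t_i'$.* Let $g_i$ stack the disturbances of all agents within undirected distance $N$ of $i$. Its dimension is at most $D$, and $t_i'$ is a function of $g_i$. By linearity,

$$
\|Z_i-s\eta\bar Z_i\|,\ \|W_i\|\ \le\ C_1|g_i|\ \le\ \eta h_i,\qquad h_i:=\max\{1,C_1|g_i|/\eta\}.
$$

Since $\|\bar Z_i\|^2\le q\kappa$, the term $\Lambda_i$ is at most a local constant times $\log s+h_i^2$. The right side of (10) has norm at most $2\eta h_i$. Therefore

$$
\max_{\Delta\in\hat\Delta_i+\mathcal U_i}\|\Delta-\Delta_i^{\rm tr}\|\le(r_i+2\eta h_i)\|V_i^{-1/2}\|\le C_2\big(h_i+\sqrt{\log s}\big)\,\eta\|V_i^{-1/2}\|,
$$

where $C_2$ is independent of $s$ and $b$.

We always have $\eta\|V_i^{-1/2}\|\le a$. If $h_i=1$, Assumption 3 also gives $\eta\|V_i^{-1/2}\|\le1/(s-1)$. Fix $s$ so that $C_2(1+\sqrt{\log s})\le\delta(s-1)$. Then $t_i'=1$ whenever $h_i=1$, and $t_i'\le C_3h_i$ always. Neither $s$ nor $C_3$ depends on $b$.

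*Step 2: verifying (7).* Partition $\mathcal V$ into $H$ classes, so that agents in one class are at undirected distance greater than $2N$. Within a class, the $g_i$ are independent.

By Step 1, $(\ell_i'/\lambda)^{pH}$ equals 1 if $h_i=1$ and is at most $\exp(C_4ph_i^2)$ otherwise. In the latter case, $|g_i|^2/\sigma^2=bh_i^2/C_1^2$. Choose $C_0$ large enough that $b\ge4C_1^2(C_4p+D)$. Then

$$
\mathbb E(\ell_i'/\lambda)^{pH}\le1+e^{-D}\,\mathbb Ee^{|g_i|^2/(4\sigma^2)}\le1+e^{-D}2^{D/2}\le2.
$$

Hölder's inequality across the $H$ classes gives (7) for the $\ell_i'$. By Lemmas 1 and 2, with probability at least $1-\beta/2$, problem (8) has a feasible point with levels $w_i'\bar\gamma_i^2$.

*Step 3: performance and energy.* Intersect this event with that of Theorem 1. Since $(w_i-1)^2\le w_i^2-1$,

$$
w_i\gamma_i^2\le\gamma_i^2+\epsilon\gamma_i^4+\frac{w_i^2-1}{4\epsilon}.
$$

Comparing the objective with its value at the feasible point of Step 2 proves the performance bound, with

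$$
R=\epsilon M+\sum_i\Big[\frac{w_i^2-1}{4\epsilon}+\Gamma\big((w_i')^2-1\big)+\epsilon\Gamma^2(w_i')^2\Big].
$$

Lemma 2 gives $\mathbb ER\le2\epsilon(1+\Gamma)^2M$. The energy is at most $\kappa s^2\sigma^2C_0p$ plus a local constant times $\sigma^2$. ∎

### 3.3 A Matching Lower Bound

From now on, $a>4$ and $\vartheta:=2/\sqrt a<1$. We first bound the fraction of plants that a single controller can stabilize. Let $e_i$ denote the standard basis vectors.

**Lemma 3.** *Let $\pi$ be a permutation of $J\subseteq\mathcal V$, let $A_0$ be fixed, and let $A(\theta)=A_0+\sum_{i\in J}\theta_ie_ie_{\pi(i)}^\top$. Suppose the $\theta_i$ are independent and uniform on $[-a,a]$. Then any fixed linear controller stabilizes $x^+=A(\theta)x+u$ with probability at most $\vartheta^{|J|}$.*

**Proof.** Write the closed-loop state at time $k\ge1$ as $\Phi_k(\theta)x^0$. Let $F_k(\theta)$ be the determinant of the $J\times J$ block of $\Phi_k$. The entries of $\Phi_k$ are polynomials of degree at most $k$, and their degree-$k$ part is $(A(\theta)-A_0)^k$. Hence the coefficient of $\prod_{i\in J}\theta_i^k$ in $F_k$ is $\pm1$.

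Also, $F_k$ has degree at most $k$ in each $\theta_i$. Indeed, stack the closed-loop equations for $x^0,\dots,x^k$. Their matrix $\Psi$ is unit lower triangular, and $\theta_i$ occurs affinely in exactly $k$ entries. The polynomial $F_k$ is a minor of $\Psi^{-1}$. By Jacobi's identity, it equals a minor of $\Psi$ up to sign.

Number the variables $1,\dots,|J|$. Set $F^{(|J|)}=F_k$, and let $F^{(l-1)}$ be the coefficient of $\theta_l^k$ in $F^{(l)}$. Then $F^{(0)}=\pm1$. For almost all $\theta_1,\dots,\theta_{l-1}$, there are complex roots $\zeta_h$ with

$$
F^{(l)}=F^{(l-1)}\prod_{h=1}^k(\theta_l-\zeta_h).
$$

For every $\zeta\in\mathbb C$, we have $\mathbb E|\theta_l-\zeta|^{-1/2}\le\mathbb E|\theta_l|^{-1/2}=\vartheta$. Hölder's inequality and induction on $l$ give $\mathbb E|F_k|^{-1/(2k)}\le\vartheta^{|J|}$. Thus $\mathbb P(|F_k|\le1)\le\vartheta^{|J|}$.

A stabilized plant has $|F_k|\le1$ for all large $k$, so Fatou's lemma completes the proof. ∎

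Now take vertex-disjoint cycles with vertex set $J$, and let $\pi(i)$ be the predecessor of $i$ on its cycle. Draw $A_{i,\pi(i)}=\theta_i$ independently and uniformly from $[-a,a]$, and set all other entries to zero. We call this the *cycle prior*. It is supported on $\mathcal P(\mathcal G,a)$.

**Lemma 4.** *Suppose a method uses energy at most $\mathcal E$ on $\mathcal P(\mathcal G,a)$. Under a cycle prior, given the data and the method's random choices, the $\theta_i$ are independent with log-concave densities $f_i$ on $[-a,a]$. Moreover, $\omega_i:=\log(\max f_i/\min f_i)$ satisfies*

$$
\mathbb E\omega_i\le\bar\omega:=2\rho+2\sqrt\rho,\qquad\rho:=a^2\mathcal E/\sigma^2.
$$

**Proof.** The rules that choose $(x^k,u^k)$ do not depend on $\theta$, so the likelihood factors over the rows of $A$. In terms of the true parameter and noise,

$$
\log f_i(\tau)=\text{const}-\frac{\theta_i-\tau}{\sigma^2}\sum_kd_i^kx_{\pi(i)}^k-\frac{(\theta_i-\tau)^2}{2\sigma^2}\sum_k|x_{\pi(i)}^k|^2 .
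$$

This is concave in $\tau$. Its oscillation on $[-a,a]$ is at most

$$
\frac{2a}{\sigma^2}\Big|\sum_kd_i^kx_{\pi(i)}^k\Big|+\frac{2a^2}{\sigma^2}\sum_k|x_{\pi(i)}^k|^2.
$$

The first sum is a martingale with second moment at most $\sigma^2\mathcal E$. The second has mean at most $\mathcal E$. ∎

**Theorem 3.** *Fix $q$ and $a>4$. There are $c,C>0$, depending only on $q$ and $a$, with the following property. For every graph $\mathcal G$ with degree bound $q$ and at least one cycle, and every $0<\beta\le(1-\vartheta)/4$,*

$$
c\,\sigma^2(1+\chi)\ \le\ \mathcal E^*\ \le\ C\,\sigma^2(1+\chi).
$$

*The upper bound is attained by (8), using one trajectory of length $q^2$.*

**Proof.** *Upper bound.* We verify Assumptions 2 and 3 and apply Theorem 2 with $\epsilon=1$. For Assumption 2, take

$$
\lambda=\tfrac12,\quad u_i=-\Delta_i^{\rm tr}z_i,\quad S_{ij}=3+a^2,\quad P_i=\delta^{-2}=4q(3+a^2).
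$$

The left side of (4a) is at most $(2+a^2)|x_{\mathcal N_i}|^2$, and (4b) holds with $\mu=1/4$.

For Assumption 3, greedily color the agents with $0,\dots,q^2-1$ so that the colors within each neighborhood are distinct. Let $\mathbf 1_k$ indicate color $k$, with $\mathbf 1_{q^2}=0$. Put $L=4aq^2$, $\bar x^0=2\cdot\mathbf 1_0$ and $\bar u^k=2L^{k+1}\mathbf 1_{k+1}$.

The absolute row sums of $A$ are at most $a\sqrt q$. By induction, each entry of $L^{-k}\bar x^k-2\cdot\mathbf 1_k$ has magnitude at most $q^{-3/2}$. Hence $\bar Z_i\operatorname{diag}(L^{-k})$ is within Frobenius distance 1 of twice a matrix with orthonormal rows. It follows that $\bar Z_i\bar Z_i^\top\succeq I$, and $\kappa$ depends only on $q$ and $a$.

*Lower bound of order $\chi$.* Consider a method that uses energy at most $\mathcal E$ and fails with probability at most $\beta$. Let $m$ attain the maximum in (2). Each vertex lies on at most $q^{m-1}$ cycles of length $m$. Greedy selection therefore gives $\nu\ge c_m(2q)^{-m}$ disjoint cycles of that length. Use their cycle prior.

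With probability at least $1/2$, the data satisfy $\sum_{i\in J}\omega_i\le2m\nu\bar\omega$. Fix such data and the returned controller. Since $f_i\ge e^{-\omega_i}/(2a)$, we can sample the posterior in two stages. First mark each $i$ independently with probability $e^{-\omega_i}$. Then draw marked coordinates uniformly, and draw the others from their residual distributions.

Some selected cycle is entirely marked with probability at least

$$
1-\exp\Big(-\sum_{\mathcal C}e^{-\sum_{i\in\mathcal C}\omega_i}\Big)\ \ge\ 1-\exp\big(-\nu e^{-2m\bar\omega}\big),
$$

where the last step is Jensen's inequality. Condition on the marks and on all coordinates outside the first such cycle. By Lemma 3, the controller then fails with probability at least $1-\vartheta$. Consequently,

$$
\beta\ge\frac{1-\vartheta}{2}\Big(1-\exp\big(-\nu e^{-2m\bar\omega}\big)\Big).
$$

Since $2\beta/(1-\vartheta)\le1/2$, this implies $\nu e^{-2m\bar\omega}\le4\beta/(1-\vartheta)$. Therefore

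$$
2\bar\omega\ge\chi-\log\frac{8q}{1-\vartheta}.\tag{11}
$$

*Lower bound of order one.* Use instead the prior of a single cycle of length $m$. With probability at least $1/2$, we have $\sum_i\omega_i\le2m\bar\omega$. Since $f_i\le e^{\omega_i}/(2a)$, Lemma 3 then bounds the posterior probability of success by $(\vartheta e^{2\bar\omega})^m$. This bound must be at least $1-2\beta\ge(1+\vartheta)/2$, so

$$
2\bar\omega\ge\log\frac{1+\vartheta}{2\vartheta}>0.\tag{12}
$$

Together, (11) and (12) give $\bar\omega\ge c'(1+\chi)$ for some $c'=c'(q,a)>0$. By (12), $\rho$ is bounded away from zero, so $\bar\omega$ is at most a constant times $\rho$. Since $\rho=a^2\mathcal E/\sigma^2$, the lower bound follows. ∎

### 3.4 The Cost of Requiring Every Local Set to Be Valid

Call a method *set-based* if it also returns sets $\mathbf\Delta_i$, and its controller stabilizes every plant of $\mathcal P(\mathcal G,a)$ whose rows lie in these sets. The sets may have any shape and may depend on all the data. Infeasibility is reported by returning empty sets. The method *certifies* the plant if $\Delta_i^{\rm tr}\in\mathbf\Delta_i$ for every $i$. The guarantee of Nestor and Teng (2026) has this form, and would keep it under any other choice of per-agent multipliers.

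**Theorem 4.** *For $a>4$ there are $c,n_0>0$, depending only on $a$, with the following property. Suppose vertex-disjoint cycles of $\mathcal G$ cover $n\ge n_0$ agents. A set-based method that certifies every plant of $\mathcal P(\mathcal G,a)$ with probability at least $3/4$ needs worst-case energy at least $c\,\sigma^2\log n$.*

**Proof.** Use the prior of these cycles. With probability at least $1/2$, the posterior probability of certification is at least $1/2$. With probability at least $2/3$, we have $\sum_i\omega_i\le3n\bar\omega$. Fix an outcome with both properties. Then $0\in\mathbf\Delta_i$ for $i\notin J$.

For $i\in J$, let $s_i>0$ be the fraction of values $\theta_i\in[-a,a]$ allowed by $\mathbf\Delta_i$. Write their posterior probability as $1/(1+o_i)$. Lemma 3 and $\prod_i(1+o_i)\le2$ give

$$
\prod_is_i\le\vartheta^n,\qquad\sum_io_i\le1.\tag{13}
$$

Shrink $[-a,a]$ toward a maximizer of $f_i$ by a factor $v\in[0,1]$. By log-concavity, $f_i\ge e^{-\omega_iv}\max f_i$ on the resulting interval. The decreasing rearrangement of $f_i$, rescaled to $[0,1]$, thus obeys the same bound at $v$. Comparing the posterior masses of the excluded and allowed values gives

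$$
o_i\ge\frac1{s_i}\int_{s_i}^1e^{-\omega_iv}\,dv.\tag{14}
$$

In particular, $s_i(1+o_i)\ge\int_0^1e^{-\omega_iv}dv\ge1/(1+\omega_i)$. Hence $1/s_i\le2(1+\omega_i)$ for every $i\in J$.

Put $\alpha=\vartheta^{-1/2}>1$, and call $i$ exceptional if $1/s_i>\alpha(1+2\omega_i/\log n)$. Such an agent has $\alpha s_i<1$ and $\alpha s_i\omega_i<\frac12\log n$. Restricting the integral in (14) to $[s_i,\alpha s_i]$ gives $o_i\ge(\alpha-1)/\sqrt n$. By (13), at most $\sqrt n/(\alpha-1)$ agents are exceptional. Therefore

$$
2n\log\alpha\le\sum_i\log\frac1{s_i}\le n\log\alpha+\frac{6n\bar\omega}{\log n}+\frac{\sqrt n}{\alpha-1}\log(2+6n\bar\omega).
$$

For large $n$, this is impossible if $\bar\omega\le\frac1{12}\log\alpha\,\log n$. The claim follows from the definition of $\bar\omega$. ∎

## 4. Examples

We evaluate the bounds for the class (3), with $q$, $a>4$ and $\beta\le(1-\vartheta)/4$ fixed. Since $c_m\le Mq^m$, a graph whose shortest cycle has length $g$ satisfies $\chi\le\log q+g^{-1}\log(M/\beta)$. Theorem 3 then gives the following orders.

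| Network | Relevant cycles | Order of $\mathcal E^*/\sigma^2$ |
|---|---|---|
| Any topology, all $A_{ii}$ unknown | $c_1=M$ | $\log M$ |
| Connected and bidirectional, local models known | $c_2\ge M-1$ | $\log M$ |
| Cascade of directed rings of length $g$, local models known | $c_g=M/g$, no others | $1+g^{-1}\log(M/g)$ |
| Directed ring, $M_b$ of the $A_{ii}$ unknown | $c_1=M_b$, $c_M=1$ | $\log(2+M_b)$ |
| Directed square torus, local models known | $g=\sqrt M$ | $1$ |

On bidirectional graphs, such as those of power grids, knowing every local model saves at most a constant factor in this class, whatever the method. On directed rings and tori, it saves a factor of order $\log M$. Both graphs are covered by disjoint cycles, so Theorem 4 shows that no set-based method can certify that saving.

The constant-energy case includes typical random directed networks. Take the union of $r$ independent uniform permutations of $\mathcal V$ and delete the loops. There are $M!/(m(M-m)!)$ potential cycles of length $m$, and $r^m$ ways to assign the edges of each to permutations. Each assignment occurs with probability at most $(M-m)!/M!$, so $\mathbb Ec_m\le r^m/m$. By Markov's inequality, with probability at least $0.99$ we have $c_m\le(101r)^m$ for all $m$. Then $\chi\le\log(101r/\beta)$, independently of $M$.

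## 5. Conclusion

For scalar, fully actuated, bounded-degree networks with Gaussian noise and prior bound $a>4$, cycle counts determine the energy needed for gray-box stabilization, up to constants. Distributed LMI synthesis attains this order once it has a decay margin and its local uncertainty sets are allowed to be wrong. Centralization, adaptive experiments and time-varying linear control cannot improve it.

For general multivariable agents we proved only the upper bound, and we did not optimize the constants. Sharp constants, growing degrees and disturbances correlated across agents remain open.
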